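\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\rhov}{\boldsymbol{\rho}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Batch}{\mathcal{B}}
\newcommand{\SV}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\title{Fixed-Rate SGD on Separable Data:\\
One Short Proof for Both Sampling Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nacson, Srebro and Soudry showed that stochastic gradient descent (SGD) with a
small constant learning rate drives a smooth monotone loss to zero on linearly
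separable data, whether minibatches are drawn with or without replacement. We
derive both cases from one descent inequality, obtained by expanding the loss of
each sample at the point where SGD evaluates it. The loss need not be convex,
and the order within an epoch may be adversarial. The proof also shows that the
larger of their two learning rate thresholds is valid for both schemes. The same
setup gives a short proof of their max margin theorems for exponentially tailed
losses, and shows that the residual converges even when the support vectors do
not span the data.
\end{abstract}

\section{INTRODUCTION}

With a constant learning rate, SGD usually keeps fluctuating around a minimizer.
Linear classification of separable data is an exception. \citet{NSS} proved that
in this setting the loss tends to zero, with neither averaging nor learning rate
decay (their Theorem~1). For losses with an exponential tail, and almost every
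dataset, they also proved that the iterates stay a bounded distance from
$\hat\w\log t$, where $\hat\w$ is the max margin separator (their Theorem~2).
When the support vectors span the data, they identified the limiting offset
(their Theorem~3).

Their proofs treat the two sampling schemes separately, and much of the work
goes into measuring how far SGD strays from gradient descent (GD). An epoch
without replacement is compared with a GD step through a recursive estimate.
Later, the iterates are compared with a reference path that depends on all the
minibatches, including future ones. This leads us to ask:
\begin{center}
\emph{Can these theorems be proved without comparing SGD to GD?}
\end{center}
They can. Separability bounds from below the length of \emph{every} nonnegative
combination of the data points, and the full gradient is only one such
combination. The displacement of SGD over an epoch is another, so we can work
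with it directly.

\paragraph{Our contributions.} We prove all three theorems under their original
assumptions, with one argument for both sampling schemes.
\begin{itemize}
\item Convergence of the loss follows from a single descent inequality
(Lemma~\ref{lem:descent}). Its proof is a scalar Taylor bound, summed over the
samples.
\item The two max margin theorems follow from one further inequality
(Lemma~\ref{lem:drift}), for the squared distance to a deterministic curve.
\end{itemize}
Two improvements come with the shorter proofs. The admissible learning rate is
proportional to the minibatch size also without replacement. In addition, the
offset converges whether or not the support vectors span the data.

\section{PRELIMINARIES}

Let $\x_1,\dots,\x_N\in\mathbb{R}^d$ be the samples, each multiplied by its
label. They form the columns of a matrix $\X$ with largest singular value
$\sigma$, so $\|\x_n\|\le\sigma$. Norms without a subscript are Euclidean. The
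training loss is
\[
\Loss(\w)=\sum_{n=1}^N\ell(\x_n^\top\w).
\]
The assumptions below are those of \citet{NSS}.

\begin{assumption}\label{as:sep}
The margin $\gamma=\max_{\|\w\|=1}\min_n\x_n^\top\w$ is positive.
\end{assumption}

Taking the inner product with a unit vector that attains $\gamma$ gives the
inequality behind the perceptron bound \citep{Novikoff}:
\begin{equation}\label{eq:margin}
\|\X\av\|\ge\gamma\|\av\|_1\qquad\text{for all }\av\in\mathbb{R}^N_{\ge0}.
\end{equation}

\begin{assumption}\label{as:loss}
The function $\ell$ is positive and differentiable, and $\ell'$ is negative and
$\beta$-Lipschitz. Both $\ell(u)$ and $\ell'(u)$ tend to $0$ as $u\to\infty$,
and $\limsup_{u\to-\infty}\ell'(u)\neq0$.
\end{assumption}

We write $g=-\ell'$. This function is positive and bounded away from zero on
each half-line $(-\infty,M]$. Hence
\begin{equation}\label{eq:escape}
g(u_k)\to0\quad\Longrightarrow\quad u_k\to\infty .
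\end{equation}

SGD uses a learning rate $\eta>0$ and minibatches $\Batch(t)$ of $B$ distinct
indices, where $K=N/B$ is an integer. With $h=\eta/B$ and an arbitrary $\w(0)$,
its iterates are
\[
\w(t+1)=\w(t)+h\sum_{n\in\Batch(t)}g\big(\x_n^\top\w(t)\big)\,\x_n .
\]

\begin{assumption}\label{as:sample}
One of the following holds.
\begin{itemize}
\item[(a)] \emph{With replacement.} Given the earlier minibatches, each index
lies in $\Batch(t)$ with probability $1/K$.
\item[(b)] \emph{Without replacement.} For every $k\ge0$, the sets
$\Batch(kK),\dots,\Batch(kK+K-1)$ partition $\{1,\dots,N\}$.
\end{itemize}
\end{assumption}

In case (b) we fix the whole sequence of minibatches, however it was produced.
Nothing is then random: expectations can be ignored, and ``almost surely'' means
``surely''.

\paragraph{Rounds.} A \emph{round} is a block of $T$ iterations, where $T=1$ in
case (a) and $T=K$ in case (b). Put $p=T/K$. Round $k$ starts at
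$\w_k=\w(kT)$, and $\E_k$ denotes expectation given the earlier rounds. For each
sample $n$ we record one margin and its slope,
\[
u_{k,n}=\x_n^\top\w(t),\qquad a_{k,n}=g(u_{k,n}).
\]
In case (a), $t$ is the only iteration of round $k$, whether or not it uses $n$.
In case (b), $t$ is the iteration of round $k$ that uses $n$. In either case
$\av_k$ is a constant under $\E_k$. Let $v_{k,n}=a_{k,n}$ if the round uses $n$,
and $v_{k,n}=0$ otherwise. Both schemes now read
\begin{equation}\label{eq:round}
\w_{k+1}=\w_k+h\X\vv_k,\qquad 0\le\vv_k\le\av_k,\qquad \E_k\vv_k=p\,\av_k .
\end{equation}
A round adds the terms $hv_{k,m}\x_m$ to the weights, each one once. Therefore
\begin{equation}\label{eq:diam}
\|\w(t)-\w(t')\|\le h\sigma\|\av_k\|_1\qquad\text{for }kT\le t,t'\le(k+1)T .
\end{equation}

\section{MAIN RESULT 1: ONE INEQUALITY SENDS THE LOSS TO ZERO}

\begin{theorem}\label{thm:loss}
Let Assumptions~\ref{as:sep}--\ref{as:sample} hold, with either sampling scheme,
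and let
\begin{equation}\label{eq:rate}
\frac{\eta}{B}<\frac{2\gamma^2}{\beta\sigma^4}.
\end{equation}
Then, almost surely in case (a) and surely in case (b):
\begin{enumerate}
\item $\Loss(\w(t))\to0$;
\item $\x_n^\top\w(t)\to\infty$ for every $n$;
\item $\sum_{t\ge0}\|\w(t+1)-\w(t)\|^2<\infty$.
\end{enumerate}
\end{theorem}

The theorem comes from the following estimate, which holds for every learning
rate.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:sep}--\ref{as:sample},
\[
\E_k\Loss(\w_{k+1})\le\Loss(\w_k)
-hp\Big(\gamma^2-\frac{h\beta\sigma^4}{2}\Big)\|\av_k\|_1^2 .
\]
\end{lemma}

\begin{proof}
Smoothness gives $|\ell(y)-\ell(u)-\ell'(u)(y-u)|\le\frac\beta2(y-u)^2$. Use this
at two points $y,z$ with the same center $u$, and subtract:
\[
\ell(z)-\ell(y)\le-g(u)(z-y)+\frac\beta2\big(|u-y|+|z-u|\big)^2 .
\]
Take $y=\x_n^\top\w_k$, $u=u_{k,n}$ and $z=\x_n^\top\w_{k+1}$. Then
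$z-y=h\sum_m v_{k,m}\x_n^\top\x_m$. The terms added before $u$ is recorded make
up $u-y$, and the others make up $z-u$. So $|u-y|+|z-u|\le h(\G\vv_k)_n$, where
$G_{nm}=|\x_n^\top\x_m|$. Summing over $n$,
\[
\Loss(\w_{k+1})-\Loss(\w_k)\le
-h(\X\av_k)^\top\X\vv_k+\frac{\beta h^2}{2}\|\G\vv_k\|^2 .
\]
Column $m$ of $\G$ has norm $\|\X^\top\x_m\|\le\sigma^2$, so
$\|\G\vv_k\|^2\le\sigma^4\|\vv_k\|_1^2\le\sigma^4\|\av_k\|_1\sum_m v_{k,m}$.
The resulting bound is linear in $\vv_k$, so applying $\E_k$ replaces $\vv_k$ by
$p\,\av_k$. Now use eq.~\eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
By eq.~\eqref{eq:rate}, the bracket in Lemma~\ref{lem:descent} is positive. Take
expectations and sum over $k$. Since $\Loss\ge0$, we get
$\E\sum_k\|\av_k\|_1^2<\infty$, and so
\begin{equation}\label{eq:summable}
\sum_k\|\av_k\|_1^2<\infty\qquad\text{almost surely.}
\end{equation}
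With eq.~\eqref{eq:diam}, this is item~3. It also gives $g(u_{k,n})\to0$, so
$u_{k,n}\to\infty$ by eq.~\eqref{eq:escape}. Throughout round $k$ we have
$|\x_n^\top\w(t)-u_{k,n}|\le h\sigma^2\|\av_k\|_1\to0$ by eq.~\eqref{eq:diam}.
This proves item~2, and item~1 follows.
\end{proof}

\paragraph{Implications of Theorem~\ref{thm:loss}.} In case (a),
eq.~\eqref{eq:rate} is exactly the condition of \citet{NSS}. In case (b) they
require
\begin{equation}\label{eq:old}
\frac\eta B<\min\left\{\frac1{2K\beta\sigma^2},\
\frac{\gamma}{2\beta\sigma^3(K+\sigma/\gamma)}\right\}.
\end{equation}
The threshold in eq.~\eqref{eq:rate} is $4(1+K\gamma/\sigma)$ times the second
entry of this minimum. Thus Theorem~\ref{thm:loss} contains both cases of their
Theorem~1. It also permits the linear scaling $\eta\propto B$ when an adversary
orders each epoch.

\section{MAIN RESULT 2: THE ITERATES FOLLOW THE MAX MARGIN RAY}

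To locate the iterates we add the tight exponential tail condition of
\citet{Soudry} and \citet{NSS}. The logistic loss satisfies it.

\begin{assumption}\label{as:tail}
There is $\mu>0$ such that $|e^ug(u)-1|\le e^{-\mu u}$ for all large $u$.
\end{assumption}

Those papers allow different exponents in the upper and lower bounds, and $\mu$
is the smaller one. Define the max margin separator and its support set by
\[
\hat\w=\operatorname*{argmin}\big\{\|\w\|^2:\ \x_n^\top\w\ge1\text{ for all }n\big\},
\qquad \SV=\{n:\ \x_n^\top\hat\w=1\}.
\]
Let $\Pm$ be the orthogonal projection onto the span of the support vectors
$\{\x_n\}_{n\in\SV}$, and let $\bar\Pm=\mathbf{I}-\Pm$. Call a separable dataset
\emph{generic} if its support vectors are linearly independent and
\[
\hat\w=\sum_{n\in\SV}\alpha_n\x_n\qquad\text{with every }\alpha_n>0 .
\]
Lebesgue almost every separable dataset is generic (Lemma~\ref{lem:generic} in
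the appendix).

\begin{theorem}\label{thm:bounded}
Let the hypotheses of Theorem~\ref{thm:loss} and Assumption~\ref{as:tail} hold,
and let the dataset be generic. Then the residual
\[
\rhov(t)=\w(t)-\hat\w\log\Big(\frac\eta B\cdot\frac tK\Big),\qquad t\ge1,
\]
is bounded, almost surely in case (a) and surely in case (b).
\end{theorem}

\begin{theorem}\label{thm:limit}
Under the same hypotheses, and in the same sense, $\rhov(t)$ converges. Its
limit satisfies
\begin{equation}\label{eq:limit}
\exp(-\x_n^\top\rhov_\infty)=\alpha_n\qquad\text{for all }n\in\SV .
\end{equation}
If the support vectors span the data, then also
$\bar\Pm(\rhov_\infty-\w(0))=0$, and these equations determine $\rhov_\infty$.
\end{theorem}

\paragraph{Proof idea.} In round $k$, SGD moves along a support vector $\x_n$
with expected coefficient $b=hp\,a_{k,n}$. The curve $\hat\w\log k$ moves along
it with coefficient $c=\alpha_n\log(1+1/k)$. After a constant shift of the
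curve, the tail condition says that the margin of the iterate on $\x_n$ exceeds
that of the curve by about $\log(c/b)$. So this sample changes the squared
distance between the two by about $2(b-c)\log(c/b)$, which is never positive.
This bounds the distance. Since the total decrease is finite, it also forces
$b/c$ to come close to $1$, which identifies the limit. The appendix gives the
full proof.

\paragraph{Convergence rates.} By Theorem~\ref{thm:bounded},
$\w(t)/\|\w(t)\|$ is within $O(1/\log t)$ of $\hat\w/\|\hat\w\|$. Hence the
normalized margin is $\gamma-O(1/\log t)$. For the loss, note that
$\ell(u)=\int_u^\infty g\sim e^{-u}$ and
$\sum_{n\in\SV}\alpha_n=\|\hat\w\|^2=\gamma^{-2}$. Samples outside $\SV$
contribute $o(1/t)$, so eq.~\eqref{eq:limit} gives
\[
\Loss(\w(t))\sim\frac1{\gamma^2}\cdot\frac B\eta\cdot\frac Kt .
\]
When $\eta\propto B$, the asymptotic loss after $t/K$ epochs is therefore the same
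for all minibatch sizes. No spanning condition is needed for this conclusion.

\section{DISCUSSION AND RELATED WORKS}

The closest work is \citet{NSS}, to whom the three theorems are due, apart from
the two improvements noted above. Their proof of Theorem~1 with replacement is
already short, and in that case Lemma~\ref{lem:descent} is essentially their
computation. What is new is that the same computation can be made to cover a
whole epoch in any order. This removes three parts of their proof.
\begin{itemize}
\item Without replacement, they solve a Gr\"onwall-type recursion (their
Lemma~4), deduce three within-epoch estimates (their Lemma~3), and run a second
descent argument. We need none of these, because $\av_k$ is never compared with
the slopes at the start of the epoch.
\item Their reference path requires the asymptotics of sampled harmonic sums,
proved once by a concentration inequality and once by an epoch-wise expansion
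(their Lemma~5). Our reference path is an explicit deterministic curve.
\item They control the support vectors through five cases (their Lemma~6), and
obtain the limit by studying excursions from a small ball. Here the sign of
$(b-c)\log(b/c)$ serves both purposes. Working in rounds also puts every support
vector into every inequality, whereas a single minibatch may contain none.
\end{itemize}

Later work extends their results to momentum \citep{Wang} and to continual
learning \citep{Jung}. With one step per task, the threshold of \citet{Jung} for
cyclic order is the second entry in eq.~\eqref{eq:old}. \citet{Emmanouilidis}
allow arbitrary learning rates, for the cross-entropy loss and sampling with
replacement. \citet{Liu} obtains step sizes independent of the number of
components, for convex components in uniformly random order. These last two
results do not cover nonconvex losses or adversarial orders, and so do not imply
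Theorem~\ref{thm:loss}.

Several of our ingredients are borrowed. Constant steps are known to suffice
when the full gradient dominates the component gradients
\citep{Solodov,Schmidt}. \citet{NSS} obtained such domination from the $L_2$
version of eq.~\eqref{eq:margin}. Expanding a component at the iterate where it
is used is familiar from convex analyses of reshuffling \citep{Mishchenko}. For
convex losses of linear predictors, \citet{Cai} treat the slopes collected in an
epoch as one dual vector and bound errors through the Gram matrix.
Lemma~\ref{lem:descent} combines this bookkeeping with eq.~\eqref{eq:margin},
which makes convexity unnecessary. In the appendix, the shift $\tilde\w$, the
squared residual as a potential, the separate treatment of non-support vectors,
and Lemma~\ref{lem:generic} come from the analysis of GD by \citet{Soudry}.
Loss slopes also serve as dual variables in \citet{JT}. The probabilistic step
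is the standard lemma of \citet{RS}.

\section{CONCLUSIONS}

On separable data, one random minibatch and one arbitrarily ordered epoch obey
the same relations, eqs.~\eqref{eq:round} and \eqref{eq:diam}, and the same
descent inequality. This is enough to obtain zero loss and the max margin
asymptotics, under one learning rate threshold. We have not determined how
$\bar\Pm\rhov_\infty$ depends on the learning rate and the minibatches when the
support vectors do not span the data.

\appendix
\section*{Appendix}

\section{Proof of Theorems~\ref{thm:bounded} and \ref{thm:limit}}

By linear independence, we can choose $\tilde\w$ with
$\x_n^\top\tilde\w=-\log\alpha_n$ for all $n\in\SV$. Set $\alpha_n=0$ for
$n\notin\SV$. For $k\ge1$ define
\[
\rv_k=\w_k-\hat\w\log(hpk)-\tilde\w,\qquad
b_{k,n}=hp\,a_{k,n},\qquad c_{k,n}=\alpha_n\log(1+1/k),
\]
and $\varepsilon_k=\|\av_k\|_1+1/k$. By eq.~\eqref{eq:summable},
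$\sum_k\varepsilon_k^2<\infty$ almost surely. All asymptotic estimates below are
for $k\to\infty$ along a run with this property, and constants may depend on the
run. Since $ht/K=hp\,t/T$, eq.~\eqref{eq:diam} gives
\begin{equation}\label{eq:rho}
\rhov(t)=\tilde\w+\rv_k+O(\varepsilon_k),\qquad k=\lfloor t/T\rfloor .
\end{equation}
It therefore suffices to study $\rv_k$.

\subsection{The drift of the residual}

\begin{lemma}\label{lem:drift}
For $n\in\SV$ let $J_{k,n}=(b_{k,n}-c_{k,n})\log(b_{k,n}/c_{k,n})\ge0$. There
are $\xi_k\ge0$, determined by the rounds before round $k$, such that
$\sum_k\xi_k<\infty$ almost surely and
\[
\E_k\|\rv_{k+1}\|^2\le\|\rv_k\|^2-\sum_{n\in\SV}J_{k,n}+\xi_k .
\]
\end{lemma}

\begin{proof}
Let $\xi_k$ be the least nonnegative number for which the inequality holds. It
is determined by the earlier rounds, so only summability needs proof. We drop
the index $k$ from $u,a,b,c,J$.

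By eq.~\eqref{eq:round}, the increment $\rv_{k+1}-\rv_k$ has conditional mean
$\sum_n(b_n-c_n)\x_n$. Whatever minibatch is drawn, its norm is at most
$h\sigma\|\av_k\|_1+\|\hat\w\|/k$. Hence
\begin{equation}\label{eq:expand}
\E_k\|\rv_{k+1}\|^2=\|\rv_k\|^2+2\sum_{n=1}^N(b_n-c_n)\,\x_n^\top\rv_k
+O(\varepsilon_k^2).
\end{equation}
Assumption~\ref{as:tail} gives $u=-\log g(u)+O(g(u)^\mu)$ as $u\to\infty$. We
know that $u_n\to\infty$, and that $\x_n^\top\w_k=u_n+O(\varepsilon_k)$ by
eq.~\eqref{eq:diam}. So
$\x_n^\top\w_k=\log(hp/b_n)+O(b_n^\mu+\varepsilon_k)$. Substitute this into the
definition of $\rv_k$, and write $\theta_n=\x_n^\top\hat\w$. Since
$\log c_n=\log(\alpha_n/k)+O(1/k)$ for $n\in\SV$, we obtain
\begin{align}
\x_n^\top\rv_k&=\log(c_n/b_n)+O(b_n^\mu+\varepsilon_k) &&(n\in\SV),
\label{eq:sv}\\
\x_n^\top\rv_k&=\log(k^{-\theta_n}/b_n)+O(1) &&(n\notin\SV).
\label{eq:nsv}
\end{align}

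For $n\notin\SV$ we have $c_n=0$ and $\theta_n>1$. By eq.~\eqref{eq:nsv} and
$\log s\le s$,
\[
(b_n-c_n)\,\x_n^\top\rv_k\le b_n\log(Ck^{-\theta_n}/b_n)\le Ck^{-\theta_n}.
\]
For $n\in\SV$ we have $|b_n-c_n|=O(\varepsilon_k)$. By eq.~\eqref{eq:sv},
\[
(b_n-c_n)\,\x_n^\top\rv_k\le-J_n+C|b_n-c_n|\,b_n^\mu+C\varepsilon_k^2 .
\]
If $b_n\le2c_n$, the middle term is $O(k^{-1-\mu})$. Otherwise
$J_n\ge|b_n-c_n|\log2$, and since $b_n\to0$, the middle term is at most $J_n/2$
for large $k$. Inserting these bounds into eq.~\eqref{eq:expand} gives
\[
\xi_k=O\Big(\varepsilon_k^2+k^{-1-\mu}+\sum_{n\notin\SV}k^{-\theta_n}\Big),
\]
which is summable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

Apply the Robbins--Siegmund lemma (Lemma~\ref{lem:RS} below) to
Lemma~\ref{lem:drift}. The variables of each round take finitely many values, so
they are integrable. We find that, almost surely,
\begin{equation}\label{eq:conv}
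\|\rv_k\|\text{ has a finite limit}\qquad\text{and}\qquad
\sum_k\sum_{n\in\SV}J_{k,n}<\infty .
\end{equation}
By eq.~\eqref{eq:rho}, $\rhov(t)$ is bounded.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Since $\rv_k$ is bounded, eq.~\eqref{eq:nsv} gives $a_{k,n}=O(k^{-\theta_n})$
for $n\notin\SV$. The increments
$\bar\Pm(\rv_{k+1}-\rv_k)=h\sum_{n\notin\SV}v_{k,n}\bar\Pm\x_n$ are then
absolutely summable, so $\bar\Pm\rv_k$ converges. By eq.~\eqref{eq:conv},
$\|\Pm\rv_k\|^2=\|\rv_k\|^2-\|\bar\Pm\rv_k\|^2$ converges too. We show that its
limit is zero.

Write $J_{k,n}=\alpha_n\log(1+1/k)\,\varphi(b_{k,n}/c_{k,n})$, where
$\varphi(s)=(s-1)\log s$. The series $\sum_k\log(1+1/k)$ diverges, so
eq.~\eqref{eq:conv} yields a subsequence along which
$\sum_{n\in\SV}\alpha_n\varphi(b_{k,n}/c_{k,n})\to0$. The function $\varphi$
decreases strictly to $0$ on $(0,1]$ and increases strictly on $[1,\infty)$.
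Along the subsequence we therefore have $b_{k,n}/c_{k,n}\to1$ for all $n\in\SV$.
By eq.~\eqref{eq:sv}, $\x_n^\top\rv_k\to0$ along it for all $n\in\SV$, so the
limit of $\|\Pm\rv_k\|$ is zero.

By eq.~\eqref{eq:rho}, $\rhov(t)$ converges to
$\rhov_\infty=\tilde\w+\lim_k\bar\Pm\rv_k$, which satisfies
eq.~\eqref{eq:limit}. That equation determines $\Pm\rhov_\infty$. If the support
vectors span the data, then $\bar\Pm$ annihilates $\hat\w$ and every update, so
$\bar\Pm\rhov(t)=\bar\Pm\w(0)$ for all $t$.\qed

\section{Two standard facts}

Both facts are known. We include their proofs to keep the paper self-contained.

\begin{lemma}[\citealp{Soudry}]\label{lem:generic}
Lebesgue almost every separable dataset is generic.
\end{lemma}

\begin{proof}
By the KKT conditions, $\hat\w\ne0$ is a nonnegative combination of support
vectors. By Carath\'eodory's theorem for cones, it is a strictly positive
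combination of linearly independent ones, indexed by some $I\subseteq\SV$. Let
$\X_I$ have these vectors as columns. Then $\X_I^\top\hat\w=\mathbf{1}$ forces
$\hat\w=\X_I(\X_I^\top\X_I)^{-1}\mathbf{1}$. If $I\ne\SV$, some $m\notin I$
satisfies $\x_m^\top\X_I(\X_I^\top\X_I)^{-1}\mathbf{1}=1$. For each of the
finitely many pairs $(I,m)$, this equation confines $\x_m$ to a hyperplane
determined by the other samples. By Fubini's theorem, it holds only on a null
set of datasets.
\end{proof}

\begin{lemma}[\citealp{RS}]\label{lem:RS}
Let $V_k,J_k,\xi_k$ be nonnegative, integrable and adapted to a filtration.
Suppose that $\E_kV_{k+1}\le V_k-J_k+\xi_k$ and that $\sum_k\xi_k<\infty$ almost
surely. Then, almost surely, $V_k$ has a finite limit and $\sum_kJ_k<\infty$.
\end{lemma}

\begin{proof}
The process $M_k=V_k+\sum_{j<k}(J_j-\xi_j)$ is a supermartingale. Stop it at the
first $k$ with $\sum_{j\le k}\xi_j>C$. The stopped process is at least $-C$, so
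it has a finite limit almost surely. Almost every run is never stopped once the
integer $C$ is large enough. Hence $V_k+\sum_{j<k}J_j$ has a finite limit almost
surely. Its second term is nondecreasing and bounded, so both terms converge.
\end{proof}

\end{document}
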